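# Timing Misalignment Relieves Stragglers: Order-Optimal Pre-Equalization and Receiver Combining for Unbiased Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Over-the-air computation (OAC) for federated learning (FL) suffers from timing misalignment and from stragglers, the devices with weak effective channels. We show that the first can relieve the second. We consider $M$ devices with scalar pre-equalizers and rectangular pulses, packets of $L$ symbols, delays of at most $\Delta\le0.9$ symbols, and an $N$-antenna server that knows the channels and delays. Put $\alpha=M/N$ and $\rho=\Delta/L$. For i.i.d. Rayleigh fading and $M\ge N\ge3$, we determine the smallest mean square error (MSE) over all pre-equalizers and all unbiased receivers, up to factors that depend only on the confidence level. Under perfect alignment, the normalized MSE has order $\beta=\alpha/\ln(1+\alpha)$. Under independent uniform delays, it has order $\min\{\beta,(\alpha^2/\rho)^{1/3}\}$. If the server assigns the delays and $N\ge\ln(1+\alpha)$, it has order $\rho^{-1}\ln^2(1+\sqrt{\rho\beta})$. Thus, for fixed $\rho$ and growing $\alpha$, misalignment outperforms perfect synchronization by an unbounded factor. A receiver that uses one fixed combining vector obtains none of this gain. For arbitrary channels, we give a randomized polynomial-time algorithm that assigns delays and comes within $O(\rho^{-1}\ln^2M)$ of the semidefinite relaxation bound. The corresponding worst-case factor for aligned OAC is of order $M$.

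**INDEX TERMS** Federated learning, over-the-air computation, asynchronous, stragglers, pre-equalization, receiver combining, scaling laws.

## I. INTRODUCTION

In federated learning (FL), a parameter server (PS) repeatedly needs the sum of the updates computed by many devices [2]. Over-the-air computation (OAC) obtains this sum from the superposition of simultaneous transmissions [3], [4]. In its standard form, every device multiplies its symbols by a scalar that inverts its effective channel, and the PS applies a combining vector to its antennas [5], [6].

This architecture has two weaknesses. The first is the straggler issue. With many devices, any combining vector is nearly orthogonal to some channel, and that channel determines the error. The second is its reliance on symbol-level synchronization.

### A. RELATED WORKS AND MOTIVATIONS

For aligned OAC, the optimal combiner solves the same problem as single-group multicast beamforming, which is NP-hard [7]. Its optimum is at most $8M$ times the value of the semidefinite relaxation (SDR), and a gap of order $M$ does occur [8]. The problem has been approached by successive convex approximation [6] and by branch and bound [9]. Other remedies discard devices [5], accept a biased sum [10], or, in multicasting, code across symbols [11].

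Shao, Gündüz and Liew [12], [13] introduced misaligned OAC with rectangular pulses. They developed whitened matched filtering and sampling (WMFS), together with maximum likelihood (ML), aligned-sample and Bayesian estimators. Hellström et al. [14] designed receive filters that remove the bias caused by unknown delays. These works aim to limit the loss relative to alignment. Asynchrony is known to help in other tasks, including multiple access [15], [16] and physical-layer network coding [17].

The closest work is that of Wang and Guo [1], who study stragglers in misaligned OAC with a multi-antenna PS. They observe that oversampling loosens the requirement of equal received amplitudes, and they optimize the pre-equalizers and one combining vector numerically. Their observation raises the question addressed here. *Can misalignment reduce the straggler penalty below that of the best aligned system, and by how much?* To our knowledge, neither such a gain nor a converse limiting it has been established.

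### B. CONTRIBUTIONS

All results concern scalar pre-equalization, rectangular pulses, unbiased aggregation, a delay spread $\Delta\le0.9$ symbols, and channels and delays known at the PS.

- We show that a receiver with one fixed combining vector, as in [1], never beats the optimal aligned system. We then reduce the design over all receivers to the choice of a *curve* of combining vectors indexed by delay. The reduction is tight up to a constant times the condition number of the channel Gram matrix (Theorem 1).
- For i.i.d. Rayleigh fading with $M\ge N\ge3$, we prove matching upper and lower bounds on the optimal error, uniformly in $M$, $N$, $L$ and $\Delta$ (Theorem 2). For fixed $\Delta/L$, uniform random delays lower the order of the error from $\alpha/\ln\alpha$ to $\alpha^{2/3}$. Assigned delays lower it to $\ln^2\alpha$ when $N\ge\ln(1+\alpha)$. The aligned law serves only as a baseline, and the two misaligned laws are the main result.
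- For arbitrary channels and fixed $\Delta/L$, we give randomized polynomial-time designs within $O(\ln^2M)$ of the SDR bound for assigned delays, and within $O(M^{2/3}\ln^{1/3}M)$ for uniform random delays (Theorem 3).

The proofs adapt several known techniques. Our second-moment argument is in the spirit of those for perceptrons [18] and directed polymers [19]. The converse uses Talagrand's chaining bound for small-ball probabilities (see [20]). The algorithms use Gaussian randomization [8] and Moser–Tardos resampling [21].

### C. ORGANIZATION

Section II describes the model. Section III gives the limits on the aggregation error and their effect on learning. Section IV presents the algorithms, Section V discusses the scope of the results, and Section VI concludes. The longer proofs are in the appendices.

### D. NOTATIONS

Vectors and matrices are in boldface, and $(\cdot)^H$ is the conjugate transpose. The norm $\|\cdot\|$ is Euclidean for vectors and $L^2$ for functions of time. A *curve* is an absolutely continuous map $\boldsymbol g:[0,1]\to\mathbb C^N$ with square-integrable derivative $\dot{\boldsymbol g}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Subscripts on them indicate dependence on a parameter.

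## II. SYSTEM MODEL

### A. FEDERATED LEARNING MODEL

There are $M\ge2$ single-antenna devices and a PS with $N$ antennas. They minimize $F=\sum_mF_m$ over $\mathbb R^D$, where the local losses $F_m$ include the data weights. In round $t$, all devices participate and the PS performs
$$\mathbf w_{t+1}=\mathbf w_t-\eta\big(\nabla F(\mathbf w_t)+\mathbf e_t\big),$$
where $\mathbf e_t$ is the aggregation error. Each local gradient is divided by a fixed scale $v_0$, assumed large enough to give symbols of at most unit power. It is then sent as $D/2$ complex symbols in packets of length $L$.

### B. MISALIGNED OVER-THE-AIR AGGREGATION

The symbol duration is one. Device $m$ has channel $\boldsymbol h_m\in\mathbb C^N\setminus\{\boldsymbol 0\}$ and delay $\tau_m\in[0,\Delta]$, where $0<\Delta\le0.9$. During one packet the PS observes, for $0\le t\le L+\Delta$,
$$\boldsymbol r(t)=\sum_{m=1}^M\boldsymbol h_m\sum_{\ell=1}^Lb_m[\ell]\,s_m[\ell]\,\mathbf 1_{[\ell-1+\tau_m,\,\ell+\tau_m)}(t)+\boldsymbol n(t).$$
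The noise is complex white Gaussian with density $N_0$, independent across antennas. The pre-equalizers satisfy $|b_m[\ell]|^2\le P_0$, and unequal power budgets can be absorbed into the channels. The PS knows all channels and delays and chooses the pre-equalizers accordingly.

This is the channel model of [1], except that we allow $b_m[\ell]$ to depend on $\ell$. Our lower bounds hold with this freedom. Our constructions use one scalar $b_m$ per device. We write
$$\sigma_m=\tau_m/\Delta,\qquad \rho=\Delta/L,\qquad \boldsymbol H=[\boldsymbol h_1,\dots,\boldsymbol h_M].$$

### C. SPACE-TIME COMBINING AND ML ESTIMATION

The PS estimates $s_+[\ell]=\sum_ms_m[\ell]$. We require the estimate to be unbiased for all symbol values, so no device is dropped or attenuated. In a linear Gaussian model, the ML estimate is linear and has the least variance among all unbiased estimates, including nonlinear ones [22]. It therefore suffices to consider
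$$\hat s_+[\ell]=P_0^{-1/2}\int\boldsymbol f_\ell(t)^H\boldsymbol r(t)\,dt .$$
Admissible pre-equalizers that make these estimates unbiased exist exactly when, for all $m$ and $\ell$ and all $j\in\{1,\dots,L\}\setminus\{\ell\}$,
$$\boldsymbol h_m^H\int_{j-1+\tau_m}^{j+\tau_m}\boldsymbol f_\ell(t)\,dt=0,\qquad\Big|\boldsymbol h_m^H\int_{\ell-1+\tau_m}^{\ell+\tau_m}\boldsymbol f_\ell(t)\,dt\Big|\ge1.\tag{1}$$
The optimal MSE per symbol is thus $(N_0/P_0)\,\mathcal E(\boldsymbol\tau)$, where
$$\mathcal E(\boldsymbol\tau)=\inf\Big\{\frac1L\sum_{\ell=1}^L\|\boldsymbol f_\ell\|^2:\ \text{(1) holds}\Big\}.$$

We compare three regimes.

- *Aligned:* $\mathcal E_{\rm al}=\mathcal E(\boldsymbol 0)$. By the Cauchy–Schwarz inequality, this equals $\min\{\|\boldsymbol f\|^2:|\boldsymbol h_m^H\boldsymbol f|\ge1\ \forall m\}$.
- *Random delays:* $\mathcal E_{\rm rnd}=\mathcal E(\boldsymbol\tau)$, where the $\tau_m$ are i.i.d. uniform on $[0,\Delta]$ and independent of $\boldsymbol H$.
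- *Assigned delays:* $\mathcal E_{\rm asg}=\inf_{\boldsymbol\tau\in[0,\Delta]^M}\mathcal E(\boldsymbol\tau)$.

Our benchmark is the SDR value
$$\mathcal E_{\rm sdr}=\min\{\operatorname{Tr}\boldsymbol W:\ \boldsymbol W\succeq\boldsymbol 0,\ \boldsymbol h_m^H\boldsymbol W\boldsymbol h_m\ge1\ \forall m\}.\tag{2}$$

## III. LEARNING PERFORMANCE ANALYSIS

We first bound the aggregation error and then relate it to the training loss.

**Lemma 1:** For all channels and delays,
$$\mathcal E(\boldsymbol\tau)\ge\mathcal E_{\rm sdr}\ge M/\lambda_{\max}(\boldsymbol H\boldsymbol H^H).$$
Moreover, an unbiased linear receiver that first forms $\boldsymbol f^H\boldsymbol r(t)$ with a fixed vector $\boldsymbol f$ has normalized MSE at least $\mathcal E_{\rm al}$.

*Proof:* By (1) and Cauchy–Schwarz, $\int\boldsymbol f_\ell\boldsymbol f_\ell^Hdt$ is feasible in (2). Summing the constraints of (2) gives the second inequality. If $\boldsymbol f_\ell(t)=\varphi_\ell(t)\boldsymbol f$, then (1) gives $\|\varphi_\ell\|\,|\boldsymbol h_m^H\boldsymbol f|\ge1$ for all $m$. Hence $\|\varphi_\ell\|\boldsymbol f$ is feasible for the aligned problem. ∎

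A gain therefore requires a combiner that varies in time. Call a curve *feasible* if $|\boldsymbol h_m^H\boldsymbol g(\sigma_m)|\ge1$ for all $m$. Define its cost as
$$Q(\boldsymbol g)=\|\boldsymbol g(0)\|^2+\frac1\rho\int_0^1\|\dot{\boldsymbol g}\|^2d\sigma,$$
and let $Q^\star(\boldsymbol\tau)$ be the infimum of $Q$ over feasible curves.

**Theorem 1:** For all channels and delays, every feasible curve gives an explicit unbiased design with normalized MSE at most $Q(\boldsymbol g)/(1-\Delta)$. If $\boldsymbol H\boldsymbol H^H$ is invertible with condition number $\kappa$, then
$$\frac{Q^\star(\boldsymbol\tau)}{52\kappa}\le\mathcal E(\boldsymbol\tau)\le\frac{Q^\star(\boldsymbol\tau)}{1-\Delta}.$$

*Proof:* See Appendix A.

In effect, device $m$ is received through its own combining vector $\boldsymbol g(\sigma_m)$, and the PS pays for the motion of the curve. Constant curves give the aligned-sample estimator of [12] and show that $\mathcal E(\boldsymbol\tau)\le10\,\mathcal E_{\rm al}$ for all $\boldsymbol\tau$.

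For the main result we use the fading model of [1].

**Assumption 1:** The channels are i.i.d. $\mathcal{CN}(\boldsymbol 0,\boldsymbol I_N)$, and $M\ge N\ge3$.

Put $\alpha=M/N$ and $\beta=\alpha/\ln(1+\alpha)$. We write $\mathcal E\asymp\Lambda$ if, for every $\varepsilon>0$,
$$\Pr\{\Lambda/C_\varepsilon\le\mathcal E\le C_\varepsilon\Lambda\}\ge1-\varepsilon,$$
with $C_\varepsilon$ independent of $M$, $N$, $L$ and $\Delta$.

**Theorem 2:** Under Assumption 1, for all $L\ge1$ and $0<\Delta\le0.9$,
$$\mathcal E_{\rm al}\asymp\beta,\tag{3}$$
$$\mathcal E_{\rm rnd}\asymp\min\Big\{\beta,\ \big(\alpha^2/\rho\big)^{1/3}\Big\}.\tag{4}$$
If in addition $N\ge\ln(1+\alpha)$, then
$$\mathcal E_{\rm asg}\asymp\rho^{-1}\ln^2\big(1+\sqrt{\rho\beta}\big).\tag{5}$$
The lower bound in (5) holds without this additional condition.

*Proof:* See Appendix B for the upper bounds and Appendix C for the lower bounds.

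**Remark 1:** An informal count explains the exponent in (4). A typical curve of cost $R$ leaves about $M/R$ devices in a deep fade. Its length is at most $\sqrt{\rho R}$, so it has about $N\sqrt{\rho R}$ adjustable coordinates at unit resolution. The two numbers agree at $R=(\alpha^2/\rho)^{1/3}$.

**Assumption 2:** $F$ is $\mu$-strongly convex with $\omega$-Lipschitz gradient, and $\eta=1/\omega$. The channels, delays and design are fixed during training.

**Corollary 1:** Under Assumption 2, consider an unbiased linear design with normalized MSE $\mathcal E$, and put $\Gamma=Dv_0^2N_0/(2P_0)$. With expectation over the noise,
$$\frac{\mu\Gamma}{2\omega^2}\,\mathcal E\le\limsup_{t\to\infty}\mathbb E\big[F(\mathbf w_t)-F(\mathbf w^\star)\big]\le\frac{\Gamma}{2\mu}\,\mathcal E .$$
Hence, for fixed $\mu$, $\omega$ and $\Gamma$, the best loss floor obeys (3)–(5) under the conditions of Theorem 2.

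*Proof:* Given $\mathbf w_t$, the error $\mathbf e_t$ has mean zero and second moment $\Gamma\mathcal E$. Let $G_t$ be the expected excess loss. Smoothness and strong convexity give $G_{t+1}\le(1-\mu/\omega)G_t+\Gamma\mathcal E/(2\omega)$. Also, $G_{t+1}\ge\frac\mu2\mathbb E\|\mathbf w_{t+1}-\mathbf w^\star\|^2\ge\frac\mu2\eta^2\Gamma\mathcal E$. ∎

## IV. JOINT OPTIMIZATION OF PRE-EQUALIZATION AND RECEIVER COMBINER

The upper bounds in Theorem 2 are existence results. This section gives efficient designs that work for arbitrary channels.

### A. PROBLEM FORMULATION

By Theorem 1, it suffices to find a feasible curve of small cost. The pre-equalizers are then
$$b_m=\sqrt{P_0}\big/\big(\boldsymbol g(\sigma_m)^H\boldsymbol h_m\big),\tag{6}$$
and the receive filters are given by (8) in Appendix A.

### B. CURVE-BASED OPTIMIZATION METHOD

Both algorithms start from an optimal solution $\boldsymbol W$ of (2).

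> **Algorithm 1: Assigned Delays**
> 1. Set $k=\lceil\ln(4M)\rceil$. Draw $\boldsymbol u_0,\dots,\boldsymbol u_k$ i.i.d. from $\mathcal{CN}(\boldsymbol 0,e\boldsymbol W)$.
> 2. Let $\boldsymbol g=\boldsymbol u_i$ on the window $[\frac{2i}{2k+1},\frac{2i+1}{2k+1}]$, and interpolate linearly between windows.
> 3. Place $\sigma_m$ anywhere in a window $i$ for which $|\boldsymbol h_m^H\boldsymbol u_i|\ge1$.

> **Algorithm 2: Random Delays**
> 1. Set $J=\lceil(\rho M/\ln(8M))^{1/3}\rceil$, $\delta^2=J/(1600M)$ and $s^2=20\delta^2\ln(8J)$. Split $[0,1]$ into $J$ equal cells.
> 2. Draw $\boldsymbol f,\boldsymbol u_0,\dots,\boldsymbol u_J$ i.i.d. from $\mathcal{CN}(\boldsymbol 0,\boldsymbol W)$. On cell $j$, with $\phi=\frac\pi2(J\sigma-j+1)$, let
> $$\boldsymbol g(\sigma)=\delta^{-1}\big[\boldsymbol f+s(\boldsymbol u_{j-1}\cos\phi+\boldsymbol u_j\sin\phi)\big].$$
> 3. Call cell $j$ bad if it contains a device with $|\boldsymbol h_m^H\boldsymbol g(\sigma_m)|<1$, or if $\|\boldsymbol u_{j-1}\|^2+\|\boldsymbol u_j\|^2>40\operatorname{Tr}\boldsymbol W$.
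> 4. While some cell $j$ is bad, redraw $\boldsymbol u_{j-1}$ and $\boldsymbol u_j$. Stop after at most $8J$ redraws.

**Theorem 3:** Let the channels be arbitrary nonzero vectors.

(a) With probability at least $1/2$, Algorithm 1 returns an unbiased design with normalized MSE at most $C\rho^{-1}\ln^2(4M)\,\mathcal E_{\rm sdr}$.

(b) Suppose that $\rho M\ge\ln(8M)$ and that the delays are i.i.d. uniform. With probability at least $1/2$ over the delays and the draws, Algorithm 2 returns an unbiased design with normalized MSE at most $C\big(M^2\ln(8M)/\rho\big)^{1/3}\mathcal E_{\rm sdr}$.

*Proof:* See Appendix D.

By Lemma 1, the same factors bound the distance to the global optimum.

**Remark 2:** Relative to $\mathcal E_{\rm sdr}$, and for fixed $\rho$ and large $M$, part (a) is tight up to a constant and part (b) is tight up to $O(\ln M)$. To see this, take Rayleigh channels with $N=\lceil C\ln M\rceil$. With high probability $\min_m\|\boldsymbol h_m\|^2\ge N/2$, so $\mathcal E_{\rm sdr}\le2$. Now apply the lower bounds in (4) and (5).

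**Remark 3:** Algorithm 1 needs a timing accuracy of only $\Delta/(2k+1)$. Neither the pre-equalizers nor the filters depend on where a device falls within its window.

### C. COMPUTATIONAL COMPLEXITY

Each algorithm solves one semidefinite program, for which a constant-factor approximation suffices. It then uses polynomially many arithmetic operations and Gaussian draws. The filters (8) compute all $L$ estimates from $O(L)$ correlations and one running sum. No matrix inversion is needed.

## V. DISCUSSIONS

By (3) and (4), random delays improve on alignment by a factor of order
$$\max\big\{1,\ (\rho\alpha)^{1/3}/\ln(1+\alpha)\big\}.$$
Here $\rho$ is also the fraction of extra airtime that the delay spread adds to a packet. The gain appears when there are many devices per antenna and packets are short. For long packets it disappears, and a fixed combiner is order-optimal. In particular, we predict no gain for the simulation setting of [1], which has $M=4$ and $L=260$. We have not optimized the constants and report no experiments.

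The gain uses the excess bandwidth of the rectangular pulse, which the aligned system occupies without exploiting. We make no claim for strictly band-limited pulses. The converses do not cover biased receivers or devices that code across symbols.

## VI. CONCLUSION

We determined the order of the optimal unbiased aggregation error for misaligned OAC with scalar pre-equalizers, rectangular pulses and i.i.d. Rayleigh fading. At fixed overhead $\rho$, random delays reduce the straggler penalty from nearly linear in $M/N$ to its two-thirds power. With at least logarithmically many antennas, assigned delays reduce it to a squared logarithm. Both gains require a time-varying combiner, and no unbiased receiver improves on their order.

## APPENDIX A: PROOF OF THEOREM 1

Split the observation interval into *zones* $[j,j+\Delta]$, $0\le j\le L$, and *plateaus* $[j-1+\Delta,j]$, $1\le j\le L$. Symbol $j$ of device $m$ covers the final part of zone $j-1$, all of plateau $j$, and the initial part of zone $j$. In both zones the cut is at relative position $\sigma_m$. The claim to be verified for the upper bound is
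$$\int_{j-1+\tau_m}^{j+\tau_m}\boldsymbol f_\ell(t)\,dt=\boldsymbol g(\sigma_m)\,\mathbf 1_{j=\ell}.\tag{7}$$

*Upper bound.* Given a feasible curve, define
$$\boldsymbol f_\ell(t)=\begin{cases}\boldsymbol g(0)/(1-\Delta)&\text{on plateau }\ell,\\ \dot{\boldsymbol g}\big((t-j)/\Delta\big)/\Delta&\text{on zone }j\ge\ell,\\ -\big(\boldsymbol g(1)-\boldsymbol g(0)\big)/(1-\Delta)&\text{on plateau }j>\ell,\\ \boldsymbol 0&\text{elsewhere.}\end{cases}\tag{8}$$
The integral in (7) vanishes for $j<\ell$. For $j=\ell$ it equals $\boldsymbol g(0)+[\boldsymbol g(\sigma_m)-\boldsymbol g(0)]$. For $j>\ell$ it equals
$$[\boldsymbol g(1)-\boldsymbol g(\sigma_m)]-[\boldsymbol g(1)-\boldsymbol g(0)]+[\boldsymbol g(\sigma_m)-\boldsymbol g(0)]=\boldsymbol 0 .$$
Thus (7) holds, and so does (1), with the pre-equalizers (6). Since $\|\boldsymbol g(1)-\boldsymbol g(0)\|^2\le\int\|\dot{\boldsymbol g}\|^2$,
$$\|\boldsymbol f_\ell\|^2\le\frac{\|\boldsymbol g(0)\|^2}{1-\Delta}+\Big(\frac L\Delta+\frac L{1-\Delta}\Big)\int_0^1\|\dot{\boldsymbol g}\|^2=\frac{Q(\boldsymbol g)}{1-\Delta}.$$

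*Lower bound.* Take filters satisfying (1), with average energy $\mathcal E$. At least $L/2$ integers lie in $[(L+1)/4,\,3(L+1)/4]$. One of them, $\ell$, has $\|\boldsymbol f_\ell\|^2\le2\mathcal E$.

Let $\boldsymbol\Phi(t)=\int_0^t\boldsymbol f_\ell$. For $\boldsymbol c=(c_0,\dots,c_L)$, put $\boldsymbol g_{\boldsymbol c}(\sigma)=\sum_jc_j\boldsymbol\Phi(j+\Delta\sigma)$. The zones are disjoint, so Cauchy–Schwarz gives
$$\int_0^1\|\dot{\boldsymbol g}_{\boldsymbol c}\|^2\le\Delta\|\boldsymbol c\|^2\|\boldsymbol f_\ell\|^2.\tag{9}$$

We use two coefficient vectors. Let $c_j=-1/\ell$ for $j<\ell$ and $c_j=1/(L+1-\ell)$ for $j\ge\ell$. Let $\boldsymbol c'$ have $c'_{\ell-1}=-1$, $c'_\ell=1$ and zeros elsewhere.

By (1), the sequence $j\mapsto\boldsymbol h_m^H\boldsymbol\Phi(j+\tau_m)$ is constant except for one jump, of modulus at least one, between $\ell-1$ and $\ell$. Both $\boldsymbol h_m^H\boldsymbol g_{\boldsymbol c}(\sigma_m)$ and $\boldsymbol h_m^H\boldsymbol g_{\boldsymbol c'}(\sigma_m)$ equal this jump. Hence $\boldsymbol g_{\boldsymbol c}$ is feasible. Since $\|\boldsymbol c\|^2\le8/L$, (9) gives $\rho^{-1}\int\|\dot{\boldsymbol g}_{\boldsymbol c}\|^2\le8\|\boldsymbol f_\ell\|^2$.

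It remains to bound $\boldsymbol g_{\boldsymbol c}(0)$. The curve $\boldsymbol d=\boldsymbol g_{\boldsymbol c}-\boldsymbol g_{\boldsymbol c'}$ satisfies $\boldsymbol h_m^H\boldsymbol d(\sigma_m)=0$, so $|\boldsymbol h_m^H\boldsymbol d(0)|^2\le\int|\boldsymbol h_m^H\dot{\boldsymbol d}|^2$. Sum over $m$ and use (9) with $\|\boldsymbol c-\boldsymbol c'\|^2\le8$. This gives $\|\boldsymbol d(0)\|^2\le8\kappa\|\boldsymbol f_\ell\|^2$. Also $\|\boldsymbol g_{\boldsymbol c'}(0)\|\le\|\boldsymbol f_\ell\|$. Therefore
$$Q(\boldsymbol g_{\boldsymbol c})\le(10+16\kappa)\|\boldsymbol f_\ell\|^2\le52\kappa\,\mathcal E.\qquad∎$$

## APPENDIX B: PROOF OF THE UPPER BOUNDS IN THEOREM 2

Fix $a\in(0,1/2]$. Each bound below fails with probability at most $4a$. Write $\beta(x)=x/\ln(1+x)$. This function is increasing, and
$$\sqrt{1+x}\le\beta(x)\le1+x.\tag{10}$$

### 1) A second-moment inequality

For nonzero vectors $\boldsymbol u,\boldsymbol u'$, define
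$$G=\|\boldsymbol u\|^2\|\boldsymbol u'\|^2-|\boldsymbol u^H\boldsymbol u'|^2,\qquad x=\frac{G}{\|\boldsymbol u\|^2\|\boldsymbol u'\|^2},\qquad\chi=\frac{1-x}x .$$

**Lemma 2:** Let $\boldsymbol g$ and $\boldsymbol g'$ be i.i.d. random curves, and let $\mathcal G$ be a set of nowhere vanishing curves. Let $q\in(0,1]$ and $\gamma=\ln(1+q)\ge q/2$. Under Rayleigh fading and uniform delays, the probability that some curve in $\mathcal G$ satisfies
$$|\boldsymbol h_m^H\boldsymbol g(\sigma_m)|^2\ge\gamma\|\boldsymbol g(\sigma_m)\|^2\quad\text{for all }m$$
is at least
$$\frac{\Pr(\boldsymbol g\in\mathcal G)^2}{\mathbb E\Big[\mathbf 1_{\boldsymbol g,\boldsymbol g'\in\mathcal G}\exp\Big(M\int_0^1\min\{q,\,q^2\chi(\boldsymbol g(\sigma),\boldsymbol g'(\sigma))\}\,d\sigma\Big)\Big]}.$$

*Proof:* Given the channels and delays, let $Z$ be the probability that $\boldsymbol g$ lies in $\mathcal G$ and satisfies all $M$ inequalities. Then $\mathbb EZ=\Pr(\boldsymbol g\in\mathcal G)(1-p)^M$, where $p=1-e^{-\gamma}$.

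Fix two curves and one delay. The two normalized channel gains $X,X'$ are $\mathcal{CN}(0,1)$, and $X'$ has conditional variance $x$ given $X$. A disc has the largest Gaussian measure when it is centered at the mean. Hence
$$\Pr(|X'|^2<\gamma\mid X)\le1-e^{-\gamma/x}\le p/x .$$
The covariance of the two success indicators is therefore at most $\min\{p(1-p),p^2\chi\}$. Since $q=p/(1-p)$, both succeed with probability at most $(1-p)^2(1+\min\{q,q^2\chi\})$.

Average over the delay, take the $M$th power, and apply $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

For independent uniform unit vectors, $x$ has density $(N-1)x^{N-2}$ on $[0,1]$. Thus, for $0\le k\le a(N-1)$,
$$\mathbb E\,x^{-k}=\frac{N-1}{N-1-k}\le\frac1{1-a}.\tag{11}$$

### 2) Aligned transmission

Use constant curves, uniform on the unit sphere. Take $q=a/(4\beta)$ and $k=a(N-1)$. By (10),
$$Mq=\tfrac a4N\ln(1+\alpha)\le k\ln(1+\beta)\le k\ln(1+1/q).$$
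Concavity of the logarithm then gives $M\min\{q,q^2\chi\}\le k\ln(1+\chi)=-k\ln x$. Lemma 2 and (11) yield
$$\Pr\{\mathcal E_{\rm al}\le8\beta/a\}\ge1-a.\tag{12}$$
This argument is valid for all $M\ge1$ and $N\ge2$.

### 3) Random delays

Since $\mathcal E_{\rm rnd}\le10\,\mathcal E_{\rm al}$, it remains to prove $\mathcal E_{\rm rnd}\le C_a(\alpha^2/\rho)^{1/3}$. If $\rho\alpha<1$, this follows from (12). So assume $\rho\alpha\ge1$, and put
$$J=\lceil(\rho\alpha)^{1/3}\rceil,\qquad\nu=\frac{a\rho}{4NJ},\qquad k=a(N-2).$$

*The random curve.* Let $\boldsymbol B(\sigma)$ be a Brownian motion in $\mathbb C^N$ with increment covariance $\nu\boldsymbol I\,d\sigma$, started uniformly on the unit sphere. Let $\boldsymbol g$ be its linear interpolation at the points $j/J$. Then $\mathbb E\int\|\dot{\boldsymbol g}\|^2=N\nu J=a\rho/4$.

Let $\mathcal G$ consist of the curves with $\|\boldsymbol g(0)\|=1$ and $\int\|\dot{\boldsymbol g}\|^2\le\rho/4$. Then $\Pr(\boldsymbol g\in\mathcal G)\ge1-a$. Every curve in $\mathcal G$ has $1/2\le\|\boldsymbol g(\sigma)\|\le3/2$ for all $\sigma$. Let $(\boldsymbol B',\boldsymbol g')$ be an independent copy.

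*An exponential moment.* Fix $\boldsymbol u'$. Then $x=p_1/(p_1+p_2)$, where $p_1$ and $p_2$ are the squared norms of the components of $\boldsymbol u$ orthogonal and parallel to $\boldsymbol u'$. On functions of $(p_1,p_2)$, the operator $\mathcal L=\sum_i\partial_{u_i}\partial_{\bar u_i}$ acts as
$$p_1\partial_1^2+(N-1)\partial_1+p_2\partial_2^2+\partial_2 .$$
Consequently $\mathcal L\psi(x)=\|\boldsymbol u\|^{-2}[x(1-x)\psi''+(N-1-Nx)\psi']$, and
$$\mathcal Lx^{-k}=-k\|\boldsymbol u\|^{-2}\big[(N-2-k)\chi-1\big]x^{-k}.$$
The same identity holds in $\boldsymbol u'$. Define
$$A_\sigma=\nu k\int_0^\sigma\big(\|\boldsymbol B\|^{-2}+\|\boldsymbol B'\|^{-2}\big)\big[(N-2-k)\chi(\boldsymbol B,\boldsymbol B')-1\big].$$
The linearly dependent pairs form a finite union of submanifolds of real codimension at least four, so $(\boldsymbol B,\boldsymbol B')$ almost surely avoids them. By Itô's formula, $x(\boldsymbol B,\boldsymbol B')^{-k}e^{A_\sigma}$ is a positive local martingale, and hence a supermartingale. Since $x\le1$, (11) gives
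$$\mathbb E\,e^{A_1}\le1/(1-a).\tag{13}$$

*Passing to the interpolations.* Condition on $\boldsymbol g,\boldsymbol g'\in\mathcal G$, write $\mathbb E_*$ for the conditional expectation, and fix $\sigma$. Then $\boldsymbol B=\boldsymbol g+\boldsymbol\zeta$ and $\boldsymbol B'=\boldsymbol g'+\boldsymbol\zeta'$. The Brownian bridge terms $\boldsymbol\zeta,\boldsymbol\zeta'$ are independent centered isotropic Gaussian vectors. With $\theta=\rho/J^2\le1$,
$$\mathbb E\|\boldsymbol\zeta\|^2\le\frac{N\nu}{4J}\le\theta,\qquad\mathbb E\|\boldsymbol\zeta\|^4\le2\theta^2 .$$
Since $\sqrt G$ is the norm of the exterior product,
$$\sqrt{G(\boldsymbol B,\boldsymbol B')}\le\sqrt{G(\boldsymbol g,\boldsymbol g')}+\tfrac32\big(\|\boldsymbol\zeta\|+\|\boldsymbol\zeta'\|\big)+\|\boldsymbol\zeta\|\|\boldsymbol\zeta'\|.$$
Thus $\mathbb E_*[\|\boldsymbol B\|^2G(\boldsymbol B,\boldsymbol B')]\le C(G(\boldsymbol g,\boldsymbol g')+\theta)$. By Cauchy–Schwarz,
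$$\mathbb E_*\frac{\chi(\boldsymbol B,\boldsymbol B')}{\|\boldsymbol B\|^2}\ge\frac{|\mathbb E_*\boldsymbol B^H\boldsymbol B'|^2}{\mathbb E_*[\|\boldsymbol B\|^2G(\boldsymbol B,\boldsymbol B')]}\ge\frac{c\,|\boldsymbol g^H\boldsymbol g'|^2}{G(\boldsymbol g,\boldsymbol g')+\theta}\ge c\min\Big\{\chi(\boldsymbol g,\boldsymbol g'),\frac1\theta\Big\}.$$
The last step is immediate if $G(\boldsymbol g,\boldsymbol g')\ge\theta/32$. Otherwise $|\boldsymbol g^H\boldsymbol g'|^2\ge1/16-1/32$, and it follows again.

The function $\|\boldsymbol u\|^{-2}$ is superharmonic on $\mathbb C^N$, so $\mathbb E_*\|\boldsymbol B\|^{-2}\le4$, and likewise for $\boldsymbol B'$. Also $8\nu k\le a$ and $k(N-2-k)\ge aN^2/18$. Therefore
$$\mathbb E_*A_1\ge ca^2\int_0^1\min\Big\{NJ,\ \frac{N\rho}J\chi(\boldsymbol g,\boldsymbol g')\Big\}d\sigma-a.\tag{14}$$

*Conclusion.* Take $q=c_1a^2(\rho/\alpha^2)^{1/3}$. Since $(\rho\alpha)^{1/3}\le J\le2(\rho\alpha)^{1/3}$,
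$$Mq\le c_1a^2NJ,\qquad Mq^2\le2c_1^2a^4N\rho/J .$$
For a small absolute $c_1$, (14) shows that the exponent in Lemma 2 is at most $\mathbb E_*A_1+a$. By the conditional Jensen inequality and (13), the denominator in Lemma 2 is at most $e^a/(1-a)$.

A curve as in Lemma 2 therefore exists with probability at least $(1-a)^3e^{-a}\ge1-4a$. Multiplied by $2/\sqrt\gamma$, it is feasible and has cost at most $5/\gamma\le10/q$. Theorem 1 gives $\mathcal E_{\rm rnd}\le100/q$, as required.

### 4) Assigned delays

Put $z=\sqrt{\rho\beta}$. If $z\le1$, the right side of (5) is at least $\beta\ln^22$, and (12) suffices.

Otherwise let $k=\lceil\frac13\ln(1+z)\rceil$. By (10) and the hypothesis, $\ln(1+z)\le\ln2+\frac12\ln(1+\alpha)\le N$. Hence $k\le N/2$ and $N-k\ge2$.

Call a device *weak* if the first $k$ entries of its channel all have modulus below $e^{-6}$. This has probability at most $e^{-12k}\le z^{-4}$. With probability at least $1-a$, there are at most $Mz^{-4}/a$ weak devices.

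The last $N-k$ entries of the channels are independent of weakness. Apply (12) to these entries for the weak devices. With probability at least $1-a$, we obtain a vector $\boldsymbol f$ with $|\boldsymbol h_m^H\boldsymbol f|\ge1$ for all weak devices and
$$\|\boldsymbol f\|^2\le\frac8a\,\beta\Big(\frac{2\alpha}{az^4}\Big).$$

For $y\ge1$ we have $\beta(yx)\le y\beta(x)$. For $y\le1$ we have $\beta(yx)\le2+3\sqrt y\,\beta(x)$. The latter is clear if $yx\le1$. Otherwise it follows from
$$\ln(1+x)\le\ln(1+yx)+\ln(1/y)\le3y^{-1/2}\ln(1+yx).$$
Together these give $\|\boldsymbol f\|^2\le16a^{-2}(2+3/\rho)$.

Let $\boldsymbol u_i$ be $2e^6$ times the $i$th coordinate vector. Let $\boldsymbol g$ interpolate $\boldsymbol f,\boldsymbol f+\boldsymbol u_1,\dots,\boldsymbol f+\boldsymbol u_k$ linearly at $0,1/k,\dots,1$. A device that is not weak has $|\boldsymbol h_m^H\boldsymbol u_i|\ge2$ for some $i$. It therefore has gain at least one at $\boldsymbol f$ or at $\boldsymbol f+\boldsymbol u_i$. Assigning each device a suitable delay makes $\boldsymbol g$ feasible, and
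$$Q(\boldsymbol g)\le C_ak^2/\rho\le C_a\rho^{-1}\ln^2(1+z).\qquad∎$$

## APPENDIX C: PROOF OF THE LOWER BOUNDS IN THEOREM 2

We use two published facts.

- *Gaussian correlation inequality* [23]. For a centered Gaussian measure, closed symmetric convex sets satisfy $\Pr(K_1\cap K_2)\ge\Pr(K_1)\Pr(K_2)$.
- *Singular values* [24, Thm. 4.6.1]. With probability at least $1-2e^{-t^2}$, all singular values of $\boldsymbol H$ lie within $C(\sqrt N+t)$ of $\sqrt M$. The complex case follows by the same net argument as the real case.

It suffices to treat (4) and (5). Indeed, $\mathcal E_{\rm al}\ge\mathcal E_{\rm asg}$ for every $\Delta$, and taking $L=1$ and $\Delta=0.9/\beta$ in the lower bound of (5) gives that of (3).

Let $\Lambda\le\beta$ be the right side of (4) or (5). Put $R=c_0\Lambda$, where $c_0\le1/2$ will be small depending on $\varepsilon$.

If $R<1$, Lemma 1 and the singular value bound give $\mathcal E\ge c_\varepsilon\ge c_\varepsilon c_0\Lambda$ with probability at least $1-\varepsilon$. So assume $R\ge1$. Then $\alpha\ge(\ln2)/c_0$, and $\kappa\le2$ with probability tending to one as $c_0\to0$.

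By Theorem 1, it remains to show that a feasible curve of cost at most $R$ exists with probability tending to zero as $c_0\to0$, uniformly in the parameters. Such a curve satisfies
$$\|\boldsymbol g(0)\|\le\sqrt R,\qquad\int_0^1\|\dot{\boldsymbol g}\|^2\le\xi^2,\qquad\text{where }\xi=\sqrt{\rho R}\le\sqrt R .$$
By (10), we also have
$$\alpha=\beta\ln(1+\alpha)\ge\beta\ln(2R).\tag{15}$$

### 1) Sets of faded devices

Call a set $S$ of devices *balanced* if it is nonempty and $\sum_{m\in S}\boldsymbol h_m\boldsymbol h_m^H\preceq16|S|\boldsymbol I$.

**Lemma 3:** Let $K\subset\mathbb C^N$ be closed, symmetric and convex, with $\Pr(\boldsymbol h\in K)\ge p$. Among $n\ge9N/p$ independent Rayleigh channels, the set $S$ of those in $K$ is balanced with probability at least $1-2e^{-np/8}$.

*Proof:* By the Chernoff bound, $|S|\ge np/2$ except with probability $e^{-np/8}$. Given $S$, its channels are independent and conditioned to lie in $K$.

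Fix a unit vector $\boldsymbol u$. By the correlation inequality, each $|\boldsymbol h_m^H\boldsymbol u|^2$ is stochastically dominated by a unit exponential variable. Hence $\sum_{m\in S}|\boldsymbol h_m^H\boldsymbol u|^2>4|S|$ has probability at most $(2e^{-2})^{|S|}\le e^{-|S|}$.

Apply this on a $\frac12$-net of the unit sphere with at most $25^N$ points. The operator norm is at most twice the maximum over the net. Finally, $25^Ne^{-np/2}\le e^{-np/8}$. ∎

### 2) Discretizing the curves

Choose an integer $J\ge1$ and a number $\delta\in(0,1]$ with $\xi\le J\delta$. Split $[0,1]$ into equal cells $I_1,\dots,I_J$. Fix a maximal $\delta$-separated subset of $\mathbb C^N$. A ball of radius $r$ contains at most $(1+2r/\delta)^{2N}$ of its points.

Round the value of $\boldsymbol g$ at the left end of $I_j$ to a nearest such point $\boldsymbol v_j$. The resulting sequence lies in the set $\mathcal V$ of sequences of net points with
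$$\|\boldsymbol v_1\|\le2\sqrt R,\qquad\max_j\|\boldsymbol v_j\|\le3\sqrt R,\qquad\sum_j\|\boldsymbol v_{j+1}-\boldsymbol v_j\|\le3J\delta .$$
The integers $k_j=\lceil\|\boldsymbol v_{j+1}-\boldsymbol v_j\|/\delta\rceil$ sum to at most $4J$, so there are at most $2^{5J}$ choices for them. For each choice, $\prod_j(1+2k_j)\le9^J$ by the AM–GM inequality. Therefore
$$|\mathcal V|\le\big(1+4\sqrt R/\delta\big)^{2N}e^{8NJ}.\tag{16}$$

Put $d_j=J^{-1}\int_{I_j}\|\dot{\boldsymbol g}\|^2$, so that $\sum_jd_j\le\xi^2/J$. For $\sigma\in I_j$, write $\boldsymbol g(\sigma)-\boldsymbol v_j$ as the rounding error plus an integral of $\dot{\boldsymbol g}$. By Cauchy–Schwarz, every balanced set $S$ satisfies
$$\sum_{m\in S}\max_{\sigma\in I_j}\big|\boldsymbol h_m^H(\boldsymbol g(\sigma)-\boldsymbol v_j)\big|^2\le32|S|(\delta^2+d_j).\tag{17}$$

### 3) Random delays

Take $\delta=1/20$ and $J=\lceil20\xi\rceil$. For a sequence in $\mathcal V$, call cell $j$ *blocked* if
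$$S_j=\{m:\sigma_m\in I_j,\ |\boldsymbol h_m^H\boldsymbol v_j|\le1/2\}$$
is balanced.

Suppose $\boldsymbol g$ is feasible and cell $j$ is blocked for its rounded sequence. With $S=S_j$, the left side of (17) is at least $|S_j|/4$. Since $96\delta^2<1/4$, this forces $d_j>2\delta^2$. The $d_j$ have average at most $\delta^2$. So a feasible curve of cost at most $R$ produces a sequence in $\mathcal V$ with at least $J/2$ unblocked cells. We show that such a sequence is unlikely to exist.

By (15), $\ln(2R)\le c_0\alpha/R$. By the definition of $\Lambda$, $\xi\le c_0^{3/2}\alpha/R$. Hence
$$N\big(J+\ln(2R)\big)\le23c_0M/R.\tag{18}$$

A given cell contains fewer than $M/(2J)$ devices with probability at most $e^{-M/(8J)}$. Except with probability $4e^{-M/(8J)}$, at most $J/4$ cells are so sparsely populated. Condition on delays with this property.

For a fixed sequence, the blocking events are now independent across cells. Also,
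$$\Pr(|\boldsymbol h^H\boldsymbol v_j|\le1/2)\ge1-e^{-1/(36R)}\ge\frac1{40R}.$$
For small $c_0$, (18) allows us to apply Lemma 3 to each well-populated cell. Each is unblocked with probability at most $2e^{-M/(640RJ)}$.

Having $J/2$ unblocked cells requires $J/4$ unblocked well-populated cells. The probability that this occurs for some sequence is at most
$$|\mathcal V|\,4^Je^{-M/(2560R)}\le\exp\Big[\Big(Cc_0-\frac1{2560}\Big)\frac MR\Big],$$
by (16) and (18). By (18), both $M/R$ and $M/J$ are at least $1/(23c_0)$. All failure probabilities therefore vanish as $c_0\to0$, which proves the lower bound in (4).

### 4) Assigned delays

Take $J=\lceil400\xi^2\rceil$ and $\delta=1/(20\sqrt J)$. Then $\xi\le J\delta$ and $3J\delta\le3\xi+1$. For a sequence in $\mathcal V$, let
$$K=\{\boldsymbol h:\max_j|\boldsymbol h^H\boldsymbol v_j|\le1/2\}.$$
We claim that
$$\Pr(\boldsymbol h\in K)\ge p:=cR^{-1}e^{-C\xi}.\tag{19}$$

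To prove this, choose $n\ge0$ with $3\xi+1\le2^n\le2(3\xi+1)$. Parametrize the polygon through $\boldsymbol v_1,\dots,\boldsymbol v_J$ by arc length on $[0,2^n]$, extending it as a constant after its end. Impose the following constraints on $\boldsymbol h$.

- $|\boldsymbol h^H\boldsymbol v_1|\le1/4$.
- For every integer $i\le n$, the increment of $\boldsymbol h^H\boldsymbol v(\cdot)$ over each of the $2^{n-i}$ dyadic intervals of length $2^i$ has modulus at most $\theta_i=2^{-|i|/2}/24$.

Since $\sum_{i\in\mathbb Z}\theta_i<1/4$, binary expansion shows that these constraints imply $\boldsymbol h\in K$. An increment at level $i$ has variance at most $4^i$. By the correlation inequality,
$$\Pr(\boldsymbol h\in K)\ge\big(1-e^{-1/(64R)}\big)\prod_{i\le n}\big(1-e^{-\theta_i^24^{-i}}\big)^{2^{n-i}}.$$
The series $\sum_{i\in\mathbb Z}2^{-i}\,|\ln(1-e^{-\theta_i^24^{-i}})|$ converges, so (19) follows.

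Now suppose that $\boldsymbol g$ is feasible for some choice of delays, and that $S=\{m:\boldsymbol h_m\in K\}$ is balanced for its rounded sequence. Summing (17) over all cells gives
$$\frac{|S|}4\le32|S|\Big(J\delta^2+\frac{\xi^2}J\Big)\le\frac{64}{400}|S|,$$
a contradiction. It therefore suffices that $S$ be balanced for every sequence in $\mathcal V$.

By (16), $\ln|\mathcal V|\le CN(1+\xi^2)\ln(2R)$. With $z=\sqrt{\rho\beta}$, we have $\xi=\sqrt{c_0}\ln(1+z)$. By (10),
$$\frac\beta R=\frac{z^2}{c_0\ln^2(1+z)}\ge\frac{1+z}{c_0}.$$
Combining this with (15) and (19), for small $c_0$,
$$\frac{Mp}{N(1+\xi^2)\ln(2R)}\ge\frac c{c_0}(1+z)^{1-C\sqrt{c_0}}\ge\frac c{c_0}.$$
Lemma 3 thus applies with all $M$ devices. The total failure probability is at most $2|\mathcal V|e^{-Mp/8}$, which vanishes as $c_0\to0$. ∎

## APPENDIX D: PROOF OF THEOREM 3

Write $w=\operatorname{Tr}\boldsymbol W=\mathcal E_{\rm sdr}$. A complex Gaussian variable of variance at least $s^2$ and any mean has modulus below $\delta$ with probability at most $\delta^2/s^2$. By Theorem 1, it suffices to establish feasibility and bound $Q$.

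*(a)* A given device is unsuited to a given window with probability at most $1/e$. Some device is unsuited to all windows with probability at most $Me^{-(k+1)}\le1/4$. Moreover,
$$\mathbb E\,Q(\boldsymbol g)=ew\Big(1+\frac{2k(2k+1)}\rho\Big)\le\frac{7ek^2w}\rho .$$
By Markov's inequality, $Q(\boldsymbol g)\le28ek^2w/\rho$ with probability at least $3/4$.

*(b)* The vector $\boldsymbol u_{j-1}\cos\phi+\boldsymbol u_j\sin\phi$ has law $\mathcal{CN}(\boldsymbol 0,\boldsymbol W)$ for every $\phi$. Given $\boldsymbol f$, the probability $p_m$ that device $m$ violates its constraint therefore does not depend on its delay. It satisfies
$$p_m\le b:=\frac1{20\ln(8J)},\qquad\mathbb E\,p_m\le\delta^2 .$$
With probability at least $3/4$, both $\|\boldsymbol f\|^2\le8w$ and $\sum_mp_m\le8M\delta^2=J/200$. Fix such an $\boldsymbol f$.

The load $\sum_mp_m\mathbf 1_{\sigma_m\in I_j}$ of cell $I_j$ is a sum of independent terms in $[0,b]$, with mean at most $1/200$. By the Chernoff bound, it exceeds $1/20$ with probability at most $(e/10)^{1/(20b)}\le1/(8J)$. So all loads are at most $1/20$ with probability at least $7/8$. Fix such delays.

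Each cell is now bad with probability at most $1/20+1/20$. This event shares variables with at most two other such events. The Moser–Tardos theorem [21] states that if each event has probability at most $y(1-y)^d$ and shares variables with at most $d$ others, then resampling eliminates all of them after at most $y/(1-y)$ expected redraws per event.

Take $y=1/3$ and $d=2$. The expected number of redraws is at most $J/2$, so the algorithm finishes within $8J$ redraws with probability at least $15/16$. The overall success probability exceeds $1/2$.

On success, the curve is feasible and
$$Q(\boldsymbol g)\le\frac{16w+80s^2w}{\delta^2}+\frac{40ws^2}{\rho\delta^2}\Big(\frac{\pi J}2\Big)^2\le Cw\Big(\frac MJ+\frac{J^2\ln(8J)}\rho\Big).$$
Since $\rho M\ge\ln(8M)$, the integer $J\le M$ is within a factor of two of $(\rho M/\ln(8M))^{1/3}$. This gives the stated bound. ∎

## REFERENCES

[1] J. Wang and S. Guo, "Joint pre-equalization and receiver combining design for federated learning with misaligned over-the-air computation," *IEEE Open J. Commun. Soc.*, 2023, doi: 10.1109/OJCOMS.2023.3328931.

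[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[4] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, no. 1, 2020.

[5] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, vol. 19, no. 3, 2020.

[6] L. Chen, X. Qin, and G. Wei, "A uniform-forcing transceiver design for over-the-air function computation," *IEEE Wireless Commun. Lett.*, vol. 7, no. 6, 2018.

[7] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, vol. 54, no. 6, 2006.

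[8] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, vol. 18, no. 1, 2007.

[9] W. Fang, Y. Zou, H. Zhu, Y. Shi, and Y. Zhou, "Optimal receive beamforming for over-the-air computation," arXiv:2105.05024.

[10] W. Liu, X. Zang, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimization, analysis and scaling laws," *IEEE Trans. Wireless Commun.*, vol. 19, no. 8, 2020.

[11] X. Wu, W.-K. Ma, and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," arXiv:1305.2123.

[12] Y. Shao, D. Gündüz, and S. C. Liew, "Federated edge learning with misaligned over-the-air computation," *IEEE Trans. Wireless Commun.*, vol. 21, no. 6, 2022.

[13] Y. Shao, D. Gündüz, and S. C. Liew, "Bayesian over-the-air computation," arXiv:2109.03780.

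[14] H. Hellström, S. Razavikia, V. Fodor, and C. Fischione, "Optimal receive filter design for misaligned over-the-air computation," arXiv:2309.16033.

[15] S. Verdú, "The capacity region of the symbol-asynchronous Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 35, no. 4, 1989.

[16] H. Maleki and H. Jafarkhani, "Asynchronous uplink rate splitting multiple access," arXiv:2611.28466.

[17] L. Lu and S. C. Liew, "Asynchronous physical-layer network coding," *IEEE Trans. Wireless Commun.*, vol. 11, no. 2, 2012.

[18] B. Aubin, W. Perkins, and L. Zdeborová, "Storage capacity in symmetric binary perceptrons," *J. Phys. A*, vol. 52, 2019.

[19] E. Bolthausen, "A note on the diffusion of directed polymers in a random environment," *Commun. Math. Phys.*, vol. 123, 1989.

[20] M. Ledoux, "Isoperimetry and Gaussian analysis," in *Lectures on Probability Theory and Statistics*, Lecture Notes in Math., vol. 1648. Springer, 1996.

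[21] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, vol. 57, no. 2, 2010.

[22] E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd ed. Springer, 1998.

[23] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[24] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
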